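\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ia}{I_{\mathrm a}}
\newcommand{\Ih}{I_{\mathrm h}}
\newcommand{\Jl}{J^*_{\mathrm{lim}}}
\newcommand{\Ul}{U_{\mathrm{lim}}}

\title{The Performance Limit of Mixed-Autonomy Platoons\\ with Wide Headway Corridors\\[3pt]
{\large Convex Reduction, a Cubic Law, and the Price of Causality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least total squared acceleration of a single-lane platoon made of packs of at most $n$ vehicles. Each pack is led by an autonomous vehicle (AV) whose headway must stay within $D$ of its initial value. The other vehicles obey the nonlinear Bando-follow-the-leader model with an analytic optimal velocity function, and may be string unstable. We assume that the platoon starts in equilibrium, that the leader's speed stays in a compact range of positive equilibrium speeds, and that $D$ exceeds a constant multiple of $n\log 2n$.

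If the AVs keep to the same speed range, the optimal cost is enclosed, up to a factor $1+\eps$ and a change of $O(\eps^{-1}n\log 2n)$ in $D$, by a convex quadratic program that contains no driver model. For evenly spaced AVs with penetration rate $p$ and a sufficiently long platoon, the optimal cost is comparable to $(pD)^{-1}$ times the cubed $W^{1/3,3}$ seminorm of the leader's speed, up to the cost of one pack copying the leader. When that extra pack is counted, the best competitive ratio of $M$ evenly spaced AVs that know only the leader's past has order $\min\{M,1+\log^+(T/D)\}$ on a horizon $T$. All constants are independent of the leader, the horizon, and the pack and platoon sizes.
\end{abstract}

\section{Introduction}
A line of human drivers can turn a small change of speed into a stop-and-go wave \cite{sugiyama}, and a few autonomous vehicles (AVs) can damp such waves \cite{stern}. An AV does this by letting its headway absorb the motion of the traffic ahead. The headway is limited from below by safety and from above by throughput, so there is a limit to what any controller can achieve.

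Alanqary et al.\ \cite{source} express this limit as an optimal control problem. The leader's whole trajectory is known, the AVs keep their headways in a corridor, and the total squared acceleration of the platoon is minimized. They prove existence of minimizers under the safety constraint and compute local minimizers by an adjoint method. Their aim is a baseline against which controllers can be measured, and this raises three questions. The problem is nonconvex, so how can its global value be found? How does the value depend on the leader, the penetration rate and the corridor? How much of it is owed to knowing the future?

We answer these questions for wide corridors. A \emph{pack} is an AV together with the human-driven vehicles (HVs) directly behind it. Let the platoon consist of $M$ packs of at most $n$ vehicles, and let the corridor have half-width $D\ge Cn\log 2n$. We assume that the optimal velocity function is analytic, that the platoon starts in equilibrium with the AVs at mid-corridor, and that the leader's speed $v_0$ stays in a compact interval $[v_-,v_+]$ of positive equilibrium speeds. The waves need not be small or slow.
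\begin{enumerate}
\item If the AVs also keep their speeds in $[v_-,v_+]$, the problem reduces to a convex quadratic program followed by one linear filter. The loss is a factor $1+\eps$ in cost and $O(\eps^{-1}n\log 2n)$ in $D$ (Theorem~\ref{th:convex}). For equal packs and $D\ge C\eps^{-2}n\log 2n$, the cost per vehicle is a convex function of $MD$, up to a factor $1\pm\eps$ and an error $\|\dot v_0\|_{L^2}^2/(2M)$ (Theorem~\ref{th:MD}).
\item For equal packs, $p=1/n$, and $M$ large enough, the optimal cost is comparable to
\[
\frac1{pD}\iint\frac{|v_0(t)-v_0(s)|^3}{|t-s|^2}\,ds\,dt,
\]
up to the additive term $n\|\dot v_0\|_{L^2}^2$, the cost of one pack copying the leader (Theorem~\ref{th:cubic}).
\item Add that term to all costs, keep the packs equal, and let the leader's speed stay a fixed distance inside $[v_-,v_+]$. If the AVs see the leader only $W$ time units ahead, the best competitive ratio on a horizon $T$ has order
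\[
\min\Big\{M,\ 1+\log_2^+\frac{T}{W+D/(v_+-v_-)}\Big\}.
\]
An explicit algorithm attains this order (Theorem~\ref{th:causal}).
\end{enumerate}
Theorems~\ref{th:cubic} and~\ref{th:causal} do not impose the speed range on the AVs.

\subsection{Traffic Modeling and String Instability}
As in \cite{source}, the HVs obey the Bando-follow-the-leader (Bando-FtL) model. Gong and Keimer \cite{gong} proved that it is well posed. Cao, Gong and Keimer \cite{cao} obtained headway bounds that are uniform in time, and convergence behind a leader of constant speed. An equilibrium with headway $h$ is string unstable if $V'(h)>\alpha/2+\beta/h^2$, in the notation of \eqref{eq:dyn}. The linearized gain of a pack is then exponential in its size.

The number of AVs needed to offset this growth has mostly been studied near one equilibrium. Wu, Bayen and Mehta \cite{wu} do so under headway bounds, and Hayat, Piccoli and Xiang \cite{hayat} find a critical penetration rate for local stability on a ring. See \cite{bahavarnia,korbmacher} for recent results. In our problem the drivers move through a whole range of equilibria, and an exponential constant would hide the dependence on $p$. Theorem~\ref{th:filter} provides a nonlinear gain of $1+\eps$ behind a filtered AV.

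\subsection{Optimization based benchmarks}
Wang, Stern and Levin \cite{wang} also smooth a nonlinear platoon by numerical optimal control. With one AV and no HVs the problem is convex, and \cite{source} uses this case as an initial guess. Ji et al.\ \cite{ji} use a quadratic program with a maximum gap to benchmark single measured trajectories, without followers. We show that a chain of programs of this kind determines the value of the nonlinear platoon problem. We know of no earlier matching upper and lower bounds for that value. Offline and online motion in a tube have been compared, for other costs, by Lifshits and Setterqvist \cite{lifshits} and by Yi and Zhang \cite{yi}.

Several of our tools are classical. Section~\ref{sec:traffic} combines the stability of slowly varying systems \cite{desoer}, a scale of norms in the spirit of the Cauchy--Kovalevskaya theorem \cite{nirenberg}, and the kernels of \cite[Theorem 1.3.5]{hormander}. Lemma~\ref{lem:string} is a taut string argument (see \cite{davies}), and Lemma~\ref{lem:track} is a smoothed form of dead reckoning. Lemma~\ref{lem:besov} is an interpolation identity of a known type \cite{dorronsoro,devore,cohen}, which we prove in the form needed here.

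\subsection{Outline}
Section~\ref{sec:setup} defines the problem, and Section~\ref{sec:traffic} contains the estimates for one pack. Section~\ref{sec:analysis} proves the convex reduction. Section~\ref{sec:real} gives a tracking algorithm and the cubic law, and Section~\ref{sec:preview} treats limited preview.

\section{Problem Setup}\label{sec:setup}
Vehicle $0$ is the leader, and vehicles $1,\dots,N$ follow it during $[0,T]$. Vehicle $i$ has position $x_i$, speed $v_i$ and headway $h_i=x_{i-1}-x_i-l$, where $l$ is the vehicle length. The AVs have indices
\[
\Ia=\{i_1<\dots<i_M\},\qquad i_1=1,
\]
and $\Ih=\{1,\dots,N\}\setminus\Ia$. Put $i_{M+1}=N+1$. Pack $k$ consists of the vehicles $i_k\le i<i_{k+1}$. Its size is $n_k$, and $n=\max_k n_k$. The packs are \emph{equal} if $n_k=n$ for all $k$, and the penetration rate is then $p=1/n$.

\begin{assumption}[Drivers]\label{ass:drivers}
The function $V:(0,\infty)\to[0,\infty)$ is real analytic, $V$ and $V'$ are bounded, and $V'>0$. The parameters $(\alpha_i,\beta_i)$, $i\in\Ih$, lie in a compact set $\mathcal P\subset(0,\infty)^2$. Three speeds $v_-<v_\circ<v_+$ in the open interval $V((0,\infty))$ are fixed, and $\Delta v=v_+-v_-$.
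\end{assumption}
The hyperbolic tangent used in \cite{source} is such a function $V$.

\begin{assumption}[Leader and initial state]\label{ass:leader}
The leader satisfies $x_0\in W^{2,\infty}(0,T)$ and $v_-\le v_0\le v_+$. All vehicles start with speed $v_\circ$. The HVs start with headway $h_\circ=V^{-1}(v_\circ)$. The AVs start at the midpoint of a corridor $[d_{\rm safe},d_{\max}]\subset(0,\infty)$ of half-width $D>0$.
\end{assumption}
Both assumptions are in force throughout.

\begin{definition}[System dynamics]
Given $u\in L^\infty((0,T);\R^M)$, the followers satisfy $\dot x_i=v_i$ and
\begin{equation}\label{eq:dyn}
\dot v_{i_k}=u_k\quad(1\le k\le M),\qquad
\dot v_i=\alpha_i\big(V(h_i)-v_i\big)+\beta_i\frac{v_{i-1}-v_i}{h_i^2}\quad(i\in\Ih).
\end{equation}
\end{definition}
We use the following result of \cite{gong}. Behind a $W^{2,\infty}$ trajectory with nonnegative speed, an HV with positive initial headway and speed has a unique $W^{2,\infty}$ trajectory on $[0,T]$, with positive headway and nonnegative speed. Hence \eqref{eq:dyn} is well posed whenever the AV speeds are nonnegative.

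\begin{definition}[The optimal control problem]
Fix $-\infty\le a_{\min}<0<a_{\max}\le\infty$. Let $U$ be the set of controls such that, for all $k$,
\[
a_{\min}\le u_k\le a_{\max},\qquad v_{i_k}\ge0,\qquad d_{\rm safe}\le h_{i_k}\le d_{\max}\qquad\text{on }[0,T].
\]
Let $\Ul\subset U$ consist of those for which also $v_-\le v_{i_k}\le v_+$. Set
\[
J(u)=\sum_{i=1}^N\int_0^T\dot v_i^2\,dt,\qquad J^*=\inf_UJ,\qquad \Jl=\inf_{\Ul}J\ge J^*.
\]
\end{definition}
With infinite acceleration bounds, $J$ and $U$ are the objective and constraints of the experiments in \cite[Section 6]{source}.

\begin{remark}[Constants]
Positive constants $c,C,C_0,\dots$ depend only on the \emph{fixed data} $V$, $\mathcal P$, $v_-$, $v_\circ$, $v_+$, $a_{\min}$, $a_{\max}$. Unnumbered constants may change from line to line.
\end{remark}

We work with the displacements $X_i(t)=x_i(t)-x_i(0)-v_\circ t$. The corridor constraint becomes $\|X_{i-1}-X_i\|_\infty\le D$ for $i\in\Ia$. Write $\|\cdot\|$ for the norm of $L^2(0,T)$, and let
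\[
\Z=\{z\in H^2(0,T):z(0)=\dot z(0)=0\},\qquad
\Y=\{y\in\Z:v_-\le v_\circ+\dot y\le v_+\}.
\]
Elements of $\Z$ are extended by zero to $t<0$, so speeds are extended by $v_\circ$. We have $X_0\in\Y$. The set $\Y$ is convex and is preserved by convolution with a probability density supported in $[0,\infty)$.

\section{Traffic Modeling: Estimates for One Pack}\label{sec:traffic}
We first show that each HV changes the length of the platoon by a bounded amount. For two vehicles, compare \cite[Theorem 3.5]{cao}.

\begin{lemma}[Packs stay together]\label{lem:together}
There is $C_0$ such that the following holds for every control with nonnegative AV speeds and every vehicle $i$ in pack $k$.
\begin{enumerate}
\item[(a)] If $v_{i_k}\le v_+$ on $[0,T]$, then $\|X_i-X_{i_k}\|_\infty\le C_0n$.
\item[(b)] If $u\in U$, then $\|X_i-X_0\|_\infty\le k(D+C_0n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
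Choose $H$ with $V(H)-\beta/H\ge v_+$ on $\mathcal P$. Choose $C_0\ge h_\circ$ with $C_0\ge H+V(H)/\alpha$ on $\mathcal P$. For $i\in\Ih$, positivity of the headway gives $X_{i-1}-X_i\ge-C_0$. We claim that if $j<i$, $v_j\le v_+$ and $X_j-X_{i-1}\le B$ on $[0,T]$, then $g:=X_j-X_i\le B+C_0$.

Suppose that $g(t_1)>B+H$, and let $t_0<t_1$ be the last earlier time at which $g=B+H$. On $[t_0,t_1]$ we have $h_i\ge g-B\ge H$. There the nonnegative function $w=v_i+\beta_i/h_i$ satisfies
\[
\dot w=\alpha_i(V(h_i)-v_i)\ge\alpha_i(V(H)-w).
\]
Thus $v_i\ge w-\beta_i/H\ge v_+-V(H)e^{-\alpha_i(t-t_0)}$. Integrating $\dot g=v_j-v_i$ proves the claim.

Induction along the platoon with $j=i_k$ gives (a). With $j=0$ it gives (b), since each AV contributes at most $D$.
\end{proof}

We turn to accelerations. Choose $\mu>0$ with $[v_--2\mu,v_++2\mu]\subset V((0,\infty))$, and let $K$ be the preimage of this interval under $V$. Consider an HV with headway $h$ and speed $v$ whose predecessor has acceleration $a$. Put $r=\dot h$ and $\xi=(V(h)-v,\ r)^\top$. Then \eqref{eq:dyn} gives the exact equation
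\begin{equation}\label{eq:xi}
\dot\xi=A(h)\xi+\binom0a,\qquad
A(h)=\begin{pmatrix}-\alpha&V'(h)-\beta/h^2\\-\alpha&-\beta/h^2\end{pmatrix}.
\end{equation}

\begin{lemma}[Slowly varying headway]\label{lem:slow}
There are $\delta_1>0$ and $G\ge1$ with the following property. Suppose $h\in K$ and $|\dot h|\le\delta_1$ on $[0,t]$. Then the solution of $\dot\zeta=A(h)\zeta+f$, $\zeta(0)=0$, satisfies $\|\zeta\|_{L^q(0,t)}\le G\|f\|_{L^q(0,t)}$ for $q\in\{2,\infty\}$.
\end{lemma}
\begin{proof}
The matrix $A(h)$ has negative trace and determinant $\alpha V'(h)>0$. Hence $A^\top S+SA=-I$ has a positive definite solution $S$, smooth in $(h,\alpha,\beta)$. The matrices $S$, $S^{-1}$ and $\partial_hS$ are bounded on $K\times\mathcal P$. For small $\delta_1$, solutions of the homogeneous equation satisfy $\frac d{dt}\zeta^\top S\zeta\le-|\zeta|^2/2$. The evolution operator from time $s$ to time $s'\ge s$ therefore has norm at most $Ce^{-c(s'-s)}$. Duhamel's formula and Young's inequality finish the proof.
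\end{proof}

Set $L=2G$. For smooth scalar, vector or matrix functions on $[0,t]$, an integer $m\ge0$ and $q\in\{2,\infty\}$, define
\[
\|f\|_{m,q}=\sum_{j=0}^m\binom mjL^j\|f^{(j)}\|_{L^q(0,t)},\qquad
\langle f\rangle_m=\|f\|_{m,\infty}-\|f\|_{0,\infty}.
\]
Each driver in a pack will use up one order of this scale.

\begin{lemma}[Rules for the weighted norms]\label{lem:norms}
For every $m\ge0$:
\begin{enumerate}
\item[(a)] $\|f\|_{m+1,q}=\|f\|_{m,q}+L\|\dot f\|_{m,q}$ and $\langle f\rangle_m\le mL\|\dot f\|_{m,\infty}$.
\item[(b)] $\|fg\|_{m,q}\le\|f\|_{m,\infty}\|g\|_{m,q}$ and
$\sum_{j\le m}\binom mjL^j\|(fg)^{(j)}-fg^{(j)}\|_{L^q}\le\langle f\rangle_m\|g\|_{m,q}$.
\item[(c)] If $h$ takes values in $K$ and $\langle h\rangle_m\le c$, then $\langle A(h)\rangle_m+\langle A'(h)\rangle_m\le C\langle h\rangle_m$. The constants do not depend on $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
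Pascal's rule gives the identity in (a), and iterating it gives the inequality. Write the norm as $\sum_jc_j\|f^{(j)}\|_{L^q}/j!$ with $c_j=L^jm!/(m-j)!$. Since $c_{i+j}\le c_ic_j$ for $i+j\le m$, Leibniz's rule gives (b).

Let $\Phi$ be $A$ or $A'$. By analyticity there is $\varrho>0$ with $|\Phi^{(\nu)}|\le C\nu!\varrho^{-\nu}$ on $K\times\mathcal P$ for all $\nu$. For $j\ge1$, Fa\`a di Bruno's formula reads
\[
\frac{(\Phi\circ h)^{(j)}}{j!}=\sum_{\nu\ge1}\frac{\Phi^{(\nu)}(h)}{\nu!}
\sum_{\substack{j_1+\dots+j_\nu=j\\ j_1,\dots,j_\nu\ge1}}\ \prod_{i=1}^\nu\frac{h^{(j_i)}}{j_i!}.
\]
Multiplying by $c_j\le\prod_i c_{j_i}$ and summing gives $\langle\Phi(h)\rangle_m\le C\sum_{\nu\ge1}(\langle h\rangle_m/\varrho)^\nu$. This proves (c) with $c=\varrho/2$.
\end{proof}

\begin{lemma}[One driver uses one order]\label{lem:one}
There are $\delta_0,C_1>0$ with the following property. Let the predecessor of an HV have speed in $[v_--\mu,v_++\mu]$ and acceleration $a\in C^\infty((-\infty,T])$ vanishing for $t\le0$. Suppose that $(m+1)\|a\|_{m,\infty}\le\delta_0$, with norms taken on $[0,T]$. Then the acceleration $\tilde a$ of the HV is smooth and vanishes for $t\le0$, the two speeds differ by at most $L\|a\|_{m,\infty}$, and
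\[
\|\tilde a\|_{m,q}\le\big(1+C_1\|a\|_{m,\infty}\big)\|a\|_{m+1,q},\qquad q\in\{2,\infty\}.
\]
\end{lemma}
\begin{proof}
Extended by the equilibrium, the trajectory solves a smooth ODE on $(-\infty,T]$. It is therefore smooth, and $\xi$ vanishes at $0$ with all its derivatives. Consider the times $t$ such that, on $[0,t]$,
\begin{equation}\label{eq:boot}
h\in K\qquad\text{and}\qquad(m+1)\|\xi\|_{m,\infty}\le2L\delta_0.
\end{equation}
They form a closed interval containing $0$. For such $t$ we have $|\dot h|\le2L\delta_0$, and $\langle h\rangle_m\le2L^2\delta_0$ by Lemma~\ref{lem:norms}(a). By Lemma~\ref{lem:norms}(c) we can fix $\delta_0$, independently of $m$, so that
\[
2L\delta_0<\min\{\delta_1,\mu\},\qquad G\langle A(h)\rangle_m\le\tfrac12,\qquad\|A'(h)\|_{m,\infty}\le C.
\]
Let $\zeta$ be smooth, vanish for negative times, and solve $\dot\zeta=A(h)\zeta+f$. Differentiate this equation $j$ times, apply Lemma~\ref{lem:slow} to $\zeta^{(j)}$, and sum with the weights $\binom mjL^j$. Lemma~\ref{lem:norms}(b) gives $\|\zeta\|_{m,q}\le G\|f\|_{m,q}+G\langle A(h)\rangle_m\|\zeta\|_{m,q}$. Hence
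\begin{equation}\label{eq:lin}
\|\zeta\|_{m,q}\le L\|f\|_{m,q}.
\end{equation}
In particular $\|\xi\|_{m,q}\le L\|a\|_{m,q}$, which improves the second bound in \eqref{eq:boot} by a factor of two. The difference between $V(h)$ and the predecessor's speed is $\xi_1-\xi_2$, of size at most $2L\delta_0<\mu$. Thus $h$ stays in the interior of $K$. By continuity, \eqref{eq:boot} and \eqref{eq:lin} hold with $t=T$. This also gives the bound on the relative speed $r$.

Differentiating \eqref{eq:xi} gives $\ddot\xi=A(h)\dot\xi+rA'(h)\xi+(0,\dot a)^\top$. By \eqref{eq:lin} and Lemma~\ref{lem:norms}(b),
\[
\|\dot\xi\|_{m,q}\le L\|\dot a\|_{m,q}+C_1\|a\|_{m,\infty}\|a\|_{m,q}.
\]
Since $\tilde a=a-\dot r$, the claim follows from Lemma~\ref{lem:norms}(a).
\end{proof}

\begin{theorem}[Gain $1+\eps$ behind a filtered AV]\label{th:filter}
Let $n\ge1$ and $\eps\in(0,1]$. There is a smooth probability density $\varphi$, supported in $[0,C\eps^{-1}n\log2n]$ and depending only on $n$, $\eps$ and the fixed data, with the following property. Suppose the AV of a pack of at most $n$ vehicles has displacement $\varphi*y$, where $y\in\Y$. Then its acceleration lies in $[a_{\min},a_{\max}]$, and every vehicle $i$ of the pack satisfies
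\[
\|\ddot X_i\|^2\le(1+\eps)\|\ddot y\|^2.
\]
\end{theorem}
\begin{proof}
Let $\theta=C_2n/\eps$, where $C_2$ will be large. Let $\varphi$ be the convolution of the uniform densities on $[0,\theta/\nu]$, $1\le\nu\le n+1$, and one smooth probability density supported in $[0,\theta]$. Its support lies in $[0,\theta(2+\log(n+1))]$. The derivative of the $\nu$th uniform density is a measure of total variation $2\nu/\theta$. Placing one derivative on each of the first $j$ factors gives
\[
\|\varphi^{(j)}\|_{L^1}\le j!\,(2/\theta)^j,\qquad0\le j\le n+1.
\]
Let $a_0,a_1,\dots$ be the accelerations in the pack, starting with the AV. Then $a_0^{(j)}=\varphi^{(j)}*\ddot y=\varphi^{(j+1)}*\dot y$, and $|\dot y|\le\Delta v$. Take $C_2$ so large that $\gamma:=2nL/\theta\le1/2$. As $\binom njj!\le n^j$,
\[
\|a_0\|_{n,2}\le\frac{\|\ddot y\|}{1-\gamma},\qquad
s:=\|a_0\|_{n,\infty}\le\frac{2\Delta v}\theta\sum_{j\ge0}(j+1)\gamma^j\le\frac{8\Delta v}\theta.
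\]
Thus $ns\le8\Delta v\,\eps/C_2$. For large $C_2$ the bounds $a_{\min}\le a_0\le a_{\max}$ hold, and
\[
2ns\le\delta_0,\qquad2Lns\le\mu,\qquad e^{2C_1ns}\le2.
\]
We claim that the speed of member $i$ is within $2Lis$ of the AV's speed and that
\[
\|a_i\|_{n-i,q}\le(1+2C_1s)^i\|a_0\|_{n,q},\qquad q\in\{2,\infty\}.
\]
If this holds for $i-1$, then $\|a_{i-1}\|_{n-i,\infty}\le2s$. Lemma~\ref{lem:one} then applies with $m=n-i$ and gives the claim for $i$. Consequently $\|a_i\|\le e^{2C_1ns}(1-\gamma)^{-1}\|\ddot y\|$. Both $ns$ and $\gamma$ are at most $C\eps/C_2$, so the square of this factor is at most $1+\eps$ for large $C_2$.
\end{proof}

\section{Analysis of the Optimal Control Problem}\label{sec:analysis}
\subsection{Reduction to a convex program}
\begin{definition}[The convex program]
For $d\ge0$, with $y_0=X_0$, let
\[
Q(d)=\min\Big\{\sum_{k=1}^Mn_k\|\ddot y_k\|^2:\ y_k\in\Y,\ \|y_k-y_{k-1}\|_\infty\le d\ \text{ for }1\le k\le M\Big\}.
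\]
\end{definition}
The constraints are linear, and $y_k=X_0$ is feasible. The objective is a squared Hilbert norm on $\Z^M$, so the minimizer exists and is unique.

To compare $Q$ with $\Jl$ we will represent each pack by its cheapest vehicle. That vehicle may leave the speed range, and the next lemma corrects this at no cost.

\begin{lemma}[Restoring the speed range]\label{lem:string}
Let $X\in\Y$, $z\in\Z$ and $\|z-X\|_\infty\le\rho$ with $\rho>0$. Then there is $y\in\Y$ with $\|y-X\|_\infty\le5\rho$ and $\|\ddot y\|\le\|\ddot z\|$.
\end{lemma}
\begin{proof}
Let $\Psi(s)=\max\{|s|-\rho,0\}^2$ and $\lambda>0$. Let $w$ minimize the coercive convex functional
\[
\int_0^T\big(\tfrac12\dot w^2+\lambda\Psi(w-z)\big)\,dt
\]
over all $w\in H^1(0,T)$ with $w(T)=X(T)$. Then $w\in C^2$, $\ddot w=\lambda\Psi'(w-z)$ and $\dot w(0)=0$. The function $\Psi'(w-z)$ vanishes at $T$, and $\dot w-\dot z$ vanishes at $0$. As $\Psi'$ is Lipschitz and nondecreasing, integration by parts gives
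\[
\int_0^T\ddot w(\ddot w-\ddot z)\,dt=-\lambda\int_0^T\Big(\frac d{dt}\Psi'(w-z)\Big)(\dot w-\dot z)\,dt\le0.
\]
Hence $\|\ddot w\|\le\|\ddot z\|$.

Next, $\ddot w>0$ implies $w>X$, and $\ddot w<0$ implies $w<X$. Put $\sigma=v_+-v_\circ>0$ and suppose that $(s,t)$ is a component of $\{\dot w>\sigma\}\cap(0,T)$. Then $\dot w(s)=\sigma$, so $\ddot w>0$ at points of $(s,t)$ arbitrarily close to $s$. Since $w-X$ increases on $[s,t]$, we get $w>X$, and therefore $\ddot w\ge0$, on $(s,t]$. It follows that $\dot w(t)>\sigma$, so $t=T$. This contradicts $w(T)=X(T)$. Hence $v_\circ+\dot w\le v_+$, and symmetrically $v_\circ+\dot w\ge v_-$.

The Lipschitz constant of $w-z$ is now bounded independently of $\lambda$. Comparison with $X$ gives $\int_0^T\Psi(w-z)\,dt\le\|\dot X\|^2/(2\lambda)$. Thus $\|w-z\|_\infty\le2\rho$ for large $\lambda$, and $y=w-w(0)$ has the required properties.
\end{proof}

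\begin{theorem}[Convex reduction]\label{th:convex}
There is $C_3$ such that, if $\eps\in(0,1]$ and $D\ge\delta:=C_3\eps^{-1}n\log2n$, then
\[
Q(D+C_3n)\ \le\ \Jl\ \le\ (1+\eps)\,Q(D-\delta).
\]
More precisely, let $(y_k)$ be feasible for $Q(D-\delta)$, and let $\varphi$ be the density of Theorem~\ref{th:filter}. Then $u_k=\varphi*\ddot y_k$ defines a control in $\Ul$ with $J(u)\le(1+\eps)\sum_kn_k\|\ddot y_k\|^2$.
\end{theorem}
\begin{proof}
For this control $X_{i_k}=\varphi*y_k\in\Y$. Theorem~\ref{th:filter} gives the acceleration bounds and the cost estimate, so only the corridor remains to be checked. For the first AV, the bound on the support of $\varphi$ gives
\[
\|X_0-\varphi*y_1\|_\infty\le D-\delta+\Delta v\cdot C\eps^{-1}n\log2n.
\]
For $k\ge2$, vehicle $i_k-1$ belongs to pack $k-1$, and Lemma~\ref{lem:together}(a) gives
\[
\|X_{i_k-1}-X_{i_k}\|_\infty\le C_0n+\|\varphi*(y_{k-1}-y_k)\|_\infty\le C_0n+D-\delta.
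\]
Both bounds are at most $D$ if $C_3$ is large.

Conversely, let $u\in\Ul$. Let $z_k$ be the displacement of a vehicle of pack $k$ with least $\|\ddot X_i\|$. Lemma~\ref{lem:together}(a) gives $\|z_k-X_{i_k}\|_\infty\le C_0n$, and $X_{i_k}\in\Y$. Lemma~\ref{lem:string} yields $y_k\in\Y$ with $\|y_k-X_{i_k}\|_\infty\le5C_0n$ and $\|\ddot y_k\|\le\|\ddot z_k\|$. Displacements of consecutive AVs differ by at most $D+C_0n$, and $\|X_1-X_0\|_\infty\le D$. Hence $\|y_k-y_{k-1}\|_\infty\le D+11C_0n$ for all $k$. If $C_3\ge11C_0$, then $J(u)\ge\sum_kn_k\|\ddot y_k\|^2\ge Q(D+C_3n)$.
\end{proof}

\begin{remark}[Information used by the control]
The program $Q$ contains no driver model, and $\varphi$ depends on the drivers only through $V$ and $\mathcal P$. One control therefore has the stated guarantee for every choice of the parameters $(\alpha_i,\beta_i)\in\mathcal P$. It uses no measurement of the HVs.
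\end{remark}

\subsection{Dependence on the number of AVs}
For $B\ge0$, define
\[
F(B)=\inf\Big\{\int_0^1\|\ddot Y_s\|^2ds:\ Y_s\in\Y,\ Y_0=X_0,\ \|Y_s-Y_{s'}\|_\infty\le B|s-s'|\ \text{ for }s,s'\in[0,1]\Big\}.
\]
The functional $y\mapsto\|\ddot y\|^2$ is convex and lower semicontinuous under uniform convergence, so the integral is defined and Jensen's inequality applies. The function $F$ depends only on the leader and the speed range. It is nonincreasing, and convex combinations of competitors show that it is convex.

\begin{theorem}[The cost per vehicle]\label{th:MD}
Let the packs be equal, $\eps\in(0,1]$ and $D\ge C\eps^{-2}n\log2n$. Then
\[
(1-\eps)F(MD)-\frac{\|\dot v_0\|^2}{2M}\ \le\ \frac{\Jl}N\ \le\ (1+\eps)F(MD).
\]
The upper bound is met by filtering the minimizer of a program $Q(d)$.
\end{theorem}
\begin{proof}
If $Y$ competes for $F(Md)$, the averages $y_k=M\int_{(k-1)/M}^{k/M}Y_s\,ds$ are feasible for $Q(d)$. If $(y_k)$ is feasible for $Q(d)$, its piecewise linear interpolation with $Y_{k/M}=y_k$ competes for $F(Md)$. By convexity of the cost,
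\[
F(Md)-\frac{\|\dot v_0\|^2}{2M}\le\frac{Q(d)}N\le F(Md).
\]
Replacing $Y_s$ by $Y_{\lambda s}$ shows that $F(\lambda B)\le F(B)/\lambda$ for $0<\lambda\le1$.

Apply Theorem~\ref{th:convex} with $\eps/3$. For large $C$, our hypothesis gives $\delta\le\eps D/3$ and $C_3n\le\eps D$. The claim follows from $(1+\eps/3)/(1-\eps/3)\le1+\eps$ and $(1+\eps)^{-1}\ge1-\eps$.
\end{proof}

\begin{remark}[Diminishing returns]
Within the stated errors, the number of AVs and the corridor act only through the product $MD$, and the cost is convex in it. Diminishing returns from additional AVs were observed numerically in \cite{source}.
\end{remark}

\section{Explicit Realization and the Size of the Optimal Cost}\label{sec:real}
In this section and the next, the packs are equal and
\begin{equation}\label{eq:wide}
D\ge C_4n\log2n,
\end{equation}
where $C_4$ is so large that $D\ge C_0n$ and $D\ge2C_3n\log2n$. The cost of following the leader within distance $b\ge0$ is
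\[
E(b)=\min\{\|\ddot z\|^2:z\in\Z,\ \|z-X_0\|_\infty\le b\}.
\]
It is nonincreasing, $E(0)=\|\dot v_0\|^2$, and $E(b)=0$ for $b\ge\|X_0\|_\infty$. By Lemma~\ref{lem:together}(b), every $u\in U$ keeps pack $k$ within $2kD$ of $X_0$. Therefore
\begin{equation}\label{eq:lowerE}
J^*+n\|\dot v_0\|^2\ge n\sum_{k=0}^ME(2kD).
\end{equation}

\begin{lemma}[From single trajectories to a platoon]\label{lem:nest}
For $k=1,2,4,\dots$, let $Y_k\in\Y$ satisfy $\|Y_k-X_0\|_\infty\le kD/6$ and $\|\ddot Y_k\|^2\le\Gamma E(kb)$, where $\Gamma,b>0$. Then there is $u\in\Ul$ with
\[
J(u)\le2\Gamma n\sum_{k=1}^ME(kb/2).
\]
Its restriction to $[0,t]$ depends only on the restrictions of the $Y_k$ to $[0,t]$.
\end{lemma}
\begin{proof}
Define $y_k$ for all $k\ge1$ by linear interpolation in $k$ between consecutive powers of two. Between $2^j$ and $2^{j+1}$ the increments are at most $2^{-j}(2^j+2^{j+1})D/6=D/2$. Thus $(y_k)$ is feasible for $Q(D/2)$. By convexity, $\|\ddot y_k\|^2\le\Gamma E(kb/2)$. Apply Theorem~\ref{th:convex} with $\eps=1$, and recall that $\varphi$ is supported in $[0,\infty)$.
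\end{proof}

\subsection{A Tracking Algorithm}
Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The algorithm has a threshold $b>0$ and a preview time $W\in[0,T]$. It predicts the leader by an affine function and changes the prediction when the error reaches $b$.

Start with $t_0=0$ and $P_0=0$. Let $t_{j+1}$ be the first time in $(t_j,T]$ at which $|X_0-P_j|=b$, and stop if there is none. Let $P_{j+1}$ be the affine function that agrees with $X_0$ at $t_j$ and $t_{j+1}$. Put $\tau_j=t_{j+1}-t_j$. The output is
\begin{equation}\label{eq:z}
z(t)=\sum_j\chi\Big(\frac{t-\sigma_j}{\tau_j}\Big)(P_{j+1}-P_j)(t),\qquad
\sigma_j=\begin{cases}t_j,&\tau_j\le W,\\t_{j+1},&\tau_j>W.\end{cases}
\end{equation}
For a bounded interval $I\subset(-\infty,T]$, let $\omega(I)$ be the uniform distance on $I$ from $X_0$ to the affine functions.

\begin{lemma}[Error and cost of the algorithm]\label{lem:track}
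The function $z$ lies in $\Z$ and has the following properties.
\begin{enumerate}
\item[(a)] Its restriction to $[0,t]$ depends only on $X_0$ on $[0,t+W]\cap[0,T]$.
\item[(b)] $\displaystyle\|z-X_0\|_\infty\le b\Big(4+2\log_2^+\frac T{\max\{W,b/\Delta v\}}\Big)$.
\item[(c)] There is a finite family $\mathcal I$ of intervals with $\omega(I)\ge b/12$, covering almost every point at most twice, such that
\[
\|\ddot z\|^2\le C\sum_{I\in\mathcal I}\frac{b^2}{|I|^3}\le CE(b/24).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $P_j(t_j)=X_0(t_j)$, and the slopes of $P_j$ and $X_0$ differ by at most $\Delta v$. Hence $\tau_j\ge b/\Delta v$, the sum \eqref{eq:z} is finite, and $z\in\Z$. Moreover,
\begin{equation}\label{eq:jump}
(P_{j+1}-P_j)(t)=\pm b\,(t-t_j)/\tau_j.
\end{equation}
If $\sigma_j<t$, then $t_{j+1}<t+W$. This proves (a).

Call $j$ \emph{recent} at time $t$ if $\tau_j\le t-t_j<2\tau_j$. If $j<j'$ are both recent, then
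\begin{equation}\label{eq:halve}
t-t_{j'}\le t-t_j-\tau_j<\tfrac12(t-t_j).
\end{equation}

For (b), fix $t\in[0,T]$ and let $e$ be the largest index with $t_e\le t$. Then $|X_0(t)-P_e(t)|\le b$. Subtract $P_e=\sum_{j<e}(P_{j+1}-P_j)$ from \eqref{eq:z}. Terms with $j>e$ vanish, and the term $j=e$, if present, has size at most $b$. A term with $j<e$ survives only if $j$ is recent and $\tau_j>W$, and then it has size at most $2b$ by \eqref{eq:jump}. For these indices $\max\{W,b/\Delta v\}\le t-t_j\le T$. By \eqref{eq:halve} there are at most $1+\log_2^+(T/\max\{W,b/\Delta v\})$ of them. This proves (b).

For (c), the second derivative of the $j$th term of \eqref{eq:z} is bounded by $Cb/\tau_j^2$ and vanishes outside $(t_j,t_j+2\tau_j)$. At a given time, all contributing indices but at most one are recent. By \eqref{eq:halve}, the sum of $\tau_j^{-2}$ over the recent indices is at most a constant times its largest term. Thus
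\[
|\ddot z|^2\le Cb^2\sum_j\tau_j^{-4}\mathbf 1_{(t_j,t_j+2\tau_j)},\qquad\text{and so}\qquad
\|\ddot z\|^2\le Cb^2\sum_j\tau_j^{-3}.
\]
Put $t_{-1}=-\infty$ and $\tau_{-1}=\infty$. Call $j$ \emph{short} if $\tau_j\le2\tau_{j-1}$. Every other index has $\tau_j^{-3}<\tau_{j-1}^{-3}/8$, so the last sum is at most $8/7$ times the sum over short indices.

For short $j$, let $\lambda=\min\{\tau_{j-1},4\tau_j\}\ge\tau_j/2$ and $I_j=[t_j-\lambda,t_{j+1}]$. Then $|I_j|\le5\tau_j$, and $I_j$ lies between $t_{j-1}$ and $t_{j+1}$, which gives the overlap bound. The functional
\[
f\mapsto f(t_{j+1})-f(t_j)-\frac{\tau_j}\lambda\big(f(t_j)-f(t_j-\lambda)\big)
\]
vanishes on affine functions and has norm at most $6$ on $C(I_j)$. Apply it to $f=X_0-P_j$, for which $f(t_j)=0$ and $|f(t_{j+1})|=b$. If $j=0$ or $\lambda=\tau_{j-1}$, then $f(t_j-\lambda)=0$. Otherwise $\lambda=4\tau_j$, and $|f|\le|X_0-P_{j-1}|+|P_{j-1}-P_j|\le2b$ on $[t_{j-1},t_j]$. In each case the value has modulus at least $b/2$, so $\omega(I_j)\ge b/12$. These intervals form $\mathcal I$, and the first inequality in (c) follows.

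Finally, let $w$ be the minimizer for $E(b/24)$. On each $I\in\mathcal I$ its distance to the affine functions is at least $b/24$. By Taylor's formula that distance is at most $|I|^{3/2}\|\ddot w\|_{L^2(I)}$. Squaring and summing gives the second inequality.
\end{proof}

\subsection{The Cubic Law}
Recall that $v_0=v_\circ$ for negative times. The $W^{1/3,3}$ seminorm of the leader's speed is given by
\[
[v_0]^3=\int_{-\infty}^T\int_{-\infty}^T\frac{|v_0(t)-v_0(s)|^3}{|t-s|^2}\,ds\,dt.
\]

\begin{lemma}[The integral of $E$]\label{lem:besov}
We have $c[v_0]^3\le\int_0^\infty E(b)\,db\le C[v_0]^3$.
\end{lemma}
\begin{proof}
Integrals in $(t,\tau)$ are over $(-\infty,T]\times(0,\infty)$.

\emph{Upper bound.} Let $I_{t,\tau}=[t-\tau,t+\tau]\cap(-\infty,T]$. Apply Lemma~\ref{lem:track} with $W=T$, so that the error is at most $4b$. If $t\in I\in\mathcal I$ and $\tau\ge|I|$, then $\omega(I_{t,\tau})\ge b/12$. Therefore
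\[
E(4b)\le C\sum_{I\in\mathcal I}\frac{b^2}{|I|^3}\le Cb^2\iint\mathbf 1_{\{\omega(I_{t,\tau})\ge b/12\}}\frac{d\tau\,dt}{\tau^5}.
\]
Integration in $b$ gives $\int_0^\infty E\le C\iint\omega(I_{t,\tau})^3\tau^{-5}d\tau\,dt$. Comparing $X_0$ with its chord on an interval $I$ and using H\"older's inequality, we find
\[
\omega(I)^3\le\Big(\frac1{|I|}\int_I\!\int_I|v_0(s)-v_0(s')|\,ds\,ds'\Big)^3\le|I|\int_I\!\int_I|v_0(s)-v_0(s')|^3\,ds\,ds'.
\]
After exchanging integrals, the pair $(s,s')$ has weight at most $\int_{|s-s'|/2}^\infty4\tau^{-3}d\tau=8|s-s'|^{-2}$. This proves the upper bound.

\emph{Lower bound.} Put $\nabla_\tau^2z(t)=z(t)-2z(t-\tau)+z(t-2\tau)$. For $z\in\Z$ we have $|\nabla_\tau^2z(t)|\le2\tau^2\mathcal M\ddot z(t)$. Here $\mathcal M$ is the uncentered Hardy--Littlewood maximal operator, which is bounded on $L^2(\R)$, and $\ddot z$ is extended by zero. Let $z$ be the minimizer for $E(b)$. Where $|\nabla_\tau^2X_0(t)|>5b$ we have $|\nabla_\tau^2z(t)|>b$, and hence $2\tau^2\mathcal M\ddot z(t)>b$. Integrating first in $\tau$ gives
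\[
b^2\iint\mathbf 1_{\{|\nabla_\tau^2X_0(t)|>5b\}}\frac{d\tau\,dt}{\tau^5}\le\|\mathcal M\ddot z\|_{L^2(\R)}^2\le CE(b).
\]
Let $g(t,\tau)=\nabla_\tau^2X_0(t)/\tau$, and let $\|\cdot\|_*$ be the $L^3$ norm for the measure $\tau^{-2}d\tau\,dt$. Integration in $b$ yields $\|g\|_*^3\le C\int_0^\infty E$. By telescoping,
\[
\tilde g(t,\tau):=\dot X_0(t)-\frac{X_0(t)-X_0(t-\tau)}\tau=\frac12\sum_{j\ge1}g(t,2^{-j}\tau).
\]
The $j$th summand has norm $2^{-j/3}\|g\|_*$, so $\|\tilde g\|_*\le C\|g\|_*$. The identity
\[
v_0(t)-v_0(t-\tau)=\tilde g(t,\tau)-\tilde g(t-\tau,\tau)+g(t,\tau)
\]
now gives $[v_0]\le C\|g\|_*$.
\end{proof}

\begin{theorem}[The cubic law]\label{th:cubic}
Let the packs be equal, let $p=1/n$, and assume \eqref{eq:wide}. Then, for every $M$,
\[
J^*\le\Jl\le C\,\frac{[v_0]^3}{pD}.
\]
If moreover $MD\ge\|X_0\|_\infty$, then
\[
J^*\ge c\,\frac{[v_0]^3}{pD}-n\|\dot v_0\|^2.
\]
\end{theorem}
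\begin{proof}
For $k=1,2,4,\dots$, apply Lemma~\ref{lem:string} to $X_0$ and the minimizer for $E(kD/30)$. The resulting functions $Y_k$ satisfy the hypotheses of Lemma~\ref{lem:nest} with $\Gamma=1$ and $b=D/30$. Hence
\[
\Jl\le2n\sum_{k\ge1}E(kD/60)\le\frac{120n}D\int_0^\infty E(b)\,db.
\]
If $MD\ge\|X_0\|_\infty$, then $E$ vanishes beyond $MD$, and \eqref{eq:lowerE} gives
\[
J^*+n\|\dot v_0\|^2\ge\frac n{2D}\int_0^\infty E(b)\,db.
\]
Both claims follow from Lemma~\ref{lem:besov}.
\end{proof}

\begin{remark}[The additive term]
Some correction is necessary, since $J^*=0$ whenever $\|X_0\|_\infty\le D$. It is negligible for long waves. Replacing $v_0(t)$ by $v_0(t/\lambda)$ on $[0,\lambda T]$ leaves $[v_0]$ unchanged and divides $\|\dot v_0\|^2$ by $\lambda$. Thus, for a long enough platoon, stretching a long wave further does not change the order of its optimal cost.
\end{remark}

\section{Control with Limited Preview}\label{sec:preview}
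Fix $\eta>0$ with $v_-+\eta<v_\circ<v_+-\eta$. Constants may now also depend on $\eta$. Let $\mathcal L$ be the set of leaders satisfying Assumption~\ref{ass:leader} whose speed stays in $[v_-+\eta,v_+-\eta]$.

\begin{definition}[Policies and the competitive ratio]
A policy with preview $W\in[0,T]$ assigns to each leader in $\mathcal L$ a control in the corresponding set $U$. Leaders that agree on $[0,t+W]\cap[0,T]$ must receive controls that agree almost everywhere on $[0,t]$. The policy is $R$-competitive if its controls satisfy
\[
J(u)+n\|\dot v_0\|^2\le R\,\big(J^*+n\|\dot v_0\|^2\big)\qquad\text{for all leaders in }\mathcal L.
\]
Let $R(W)$ be the infimum of all $R$ for which such a policy exists.
\end{definition}
The added term counts the leader as one more pack. All AVs may share their information, and $W=0$ is causal control.

\begin{theorem}[The price of causality]\label{th:causal}
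Let the packs be equal, assume \eqref{eq:wide}, and put
\[
\Lambda=1+\log_2^+\frac T{W+D/\Delta v}.
\]
Then
\[
c\min\{M,\Lambda\}\le R(W)\le C\min\{M,\Lambda\}.
\]
The upper bound is achieved by a policy with values in $\Ul$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $\kappa\in(0,1)$ be a small constant. For $k=1,2,4,\dots$, let $z_k$ be the output \eqref{eq:z} with $b=\kappa kD/\Lambda$. Since $\max\{W,b/\Delta v\}\ge\frac\kappa{2\Lambda}(W+D/\Delta v)$, Lemma~\ref{lem:track}(b) gives
\[
\|z_k-X_0\|_\infty\le\rho_k:=\kappa\big(8+2\log_2(1/\kappa)\big)kD.
\]
Let $Y_k(t)$ be the average of $z_k$ over $[t-2\rho_k/\eta,t]$. Then $\dot Y_k$ differs by at most $\eta$ from a chord slope of $X_0$, so $Y_k\in\Y$. Also $\|Y_k-X_0\|_\infty\le\rho_k(1+2\Delta v/\eta)$, and we fix $\kappa$ so that this is at most $kD/6$. By Lemma~\ref{lem:track}(c),
\[
\|\ddot Y_k\|^2\le\|\ddot z_k\|^2\le CE\big(\kappa kD/(24\Lambda)\big).
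\]
Lemmas~\ref{lem:nest} and~\ref{lem:track}(a) now give a policy with preview $W$, values in $\Ul$, and
\[
J(u)\le Cn\sum_{k=1}^ME\Big(\frac{\kappa kD}{48\Lambda}\Big).
\]
The sum is at most $ME(0)$. With $\nu=\lceil96\Lambda/\kappa\rceil$, its $k$th term is at most $E(2D\lfloor k/\nu\rfloor)$, so the sum is also at most $\nu\sum_{j=0}^ME(2jD)$. Comparison with \eqref{eq:lowerE} proves the upper bound.

\emph{Lower bound.} We use a leader that loses the distance $D$ repeatedly, each time twice as fast as before. Put $\tau_j=2^{-j}T$ and $t_j=T-2\tau_j$, so that $t_1=0$ and $t_{j+1}=t_j+\tau_j$. For $j\ge1$ let
\[
X^{[j]}(t)=-D\sum_{i=1}^j\chi\Big(\frac{t-t_i}{\tau_i}\Big).
\]
Let $m$ be the largest integer with $\tau_m\ge W$ and $D\|\chi'\|_\infty/\tau_m\le v_\circ-v_--\eta$. Then $\Lambda\le\max\{m,0\}+C$. Since $R(W)\ge1$, we may assume $m\ge8$. The transitions occupy disjoint time intervals, so $X^{[1]},\dots,X^{[m]}$ are displacements of leaders in $\mathcal L$.

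The $W^{1/3,3}(\R)$ seminorm is invariant under translations and dilations of time. By the triangle inequality, the leader $X^{[j]}$ therefore has $[v_0]\le C\sum_{i\le j}D/\tau_i\le CD/\tau_j$. It also has $\|\dot v_0\|^2\le CD^2/\tau_j^3$. By Theorem~\ref{th:cubic},
\begin{equation}\label{eq:offline}
J^*+n\|\dot v_0\|^2\le CnD^2/\tau_j^3\qquad\text{for the leader }X^{[j]},\quad 1\le j\le m.
\end{equation}

Run an $R$-competitive policy behind $X^{[m]}$. Let $M'=\min\{M,\lfloor m/8\rfloor\}$, and let $Z$ be the mean displacement of the first $nM'$ followers. By Lemma~\ref{lem:together}(b),
\begin{equation}\label{eq:mean}
\|Z-X^{[m]}\|_\infty\le2M'D.
\end{equation}
Put $s_j=t_{j+1}-W$ for $0\le j\le m$. For $j\ge1$ the leaders $X^{[j]}$ and $X^{[m]}$ agree up to time $t_{j+1}$, so their followers move identically up to time $s_j$. Convexity and \eqref{eq:offline} give
\[
\int_0^{s_j}\ddot Z^2\,dt\le\frac{\gamma^2D^2}{\tau_j^3},\qquad\text{where }\gamma=\sqrt{CR/M'}.
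\]
We have $s_j-s_{j-1}=\tau_j$, and $Z$ vanishes up to time $s_0\le0$. By the Cauchy--Schwarz inequality,
\[
|\dot Z|\le\gamma D\sum_{i=1}^j\tau_i^{-1}\le2\gamma D/\tau_j\qquad\text{on }[s_{j-1},s_j].
\]
Hence $|Z(s_m)|\le2\gamma mD$. On the other hand $s_m\ge t_m$, so $|X^{[m]}(s_m)|\ge(m-1)D$. Now \eqref{eq:mean} gives
\[
2\gamma m\ge m-1-2M'\ge m/2.
\]
Thus $\gamma\ge1/4$, and $R\ge cM'\ge c\min\{M,\Lambda\}$.
\end{proof}

\section{Conclusion}
Under Assumptions~\ref{ass:drivers} and~\ref{ass:leader} and for wide corridors, the baseline proposed in \cite{source} can be described without solving a nonconvex problem. With speed limits on the AVs, a convex program encloses its value, and a filter turns the solution into an admissible control. For equal packs, a long platoon, and up to the cost of one extra pack, the value has order $[v_0]^3/(pD)$. Measured with that extra pack, knowledge of the future is worth a factor of order $\min\{M,\Lambda\}$ in the worst case.

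We have not computed the constants, and we do not claim that the parameters of the experiments in \cite{source} satisfy \eqref{eq:wide}. The proofs do not cover leaders that come to a full stop, noisy drivers, or AVs that observe only their predecessor.

\end{document}
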